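\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\some}{\mathrm{some}}

\title{\bf Deterministic Group-Aware Ordinal Voting:\\ Metric Distortion Above $3.7$, and at Most $\sqrt{17}$ for Avg-of-Max}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study single-winner voting in general metric spaces when the agents are divided into known groups. A deterministic mechanism sees the groups and the agents' rankings of the alternatives, and is evaluated by the {\em Max-of-Avg} or the {\em Avg-of-Max} cost of the winner. Amanatidis, Anshelevich, Jerrett and Voudouris proved that the optimal distortion is $3$ for two alternatives, and left the general case open. We show that, when the numbers of alternatives and groups are unrestricted, the optimal distortion lies between $2+\sqrt3\approx3.732$ and $2+\sqrt5\approx4.236$ for Max-of-Avg, and between $3.706$ and $\sqrt{17}\approx4.123$ for Avg-of-Max. The lower bounds hold even for groups of equal size. The upper bounds hold for arbitrary group sizes and come from polynomial-time mechanisms. The exact values remain open.
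\end{abstract}

\section{Introduction}

A ranking tells a voting mechanism which alternatives an agent prefers, but not by how much. The {\em distortion} of a mechanism measures what this missing information costs: it is the worst-case ratio between the cost of the chosen alternative and that of the best one~\cite{PR06}. In the metric model~\cite{ABEPS18}, agents and alternatives are points of an unknown metric space, and costs are distances. For both the total and the maximum distance, the best distortion of a deterministic mechanism is $3$~\cite{GHS20}.

When the electorate consists of groups, such as districts, it is natural to aggregate costs first within each group and then across groups. Anshelevich, Filos-Ratsikas and Voudouris~\cite{AFV22} proposed two objectives of this kind that mix the average and the maximum. {\em Max-of-Avg} is the largest average cost of a group. {\em Avg-of-Max} is the average, over the groups, of the cost of the worst-off member.

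Amanatidis, Anshelevich, Jerrett and Voudouris~\cite{AAJV} determined the distortion of mechanisms that do not know the groups. With ordinal information it is $5$ for Max-of-Avg. For Avg-of-Max it is $5$ if the groups have equal sizes, and $2k+1$ for $k$ arbitrary groups. For {\em group-aware} mechanisms, which know the partition, they obtained the optimal bound of $3$ if there are two alternatives or if the distances between alternatives are known. Their main open problem is the distortion of group-aware ordinal mechanisms without either assumption.

\subsection{Our Contribution}

We improve the lower and the upper bound of this problem for both objectives; see Table~\ref{tab}. All our results concern deterministic mechanisms that receive only the groups and the rankings, in general metric spaces.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
 & Earlier range & Our lower bound & Our upper bound\\ \hline
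Max-of-Avg & $[3,5]$ & $2+\sqrt3$ (Theorem~\ref{thm:moa-lower}) & $2+\sqrt5$ (Theorem~\ref{thm:moa-upper})\\
Avg-of-Max & $[3,7]$ & $3.706$ (Theorem~\ref{thm:aom-lower}) & $\sqrt{17}$ (Theorem~\ref{thm:aom-upper})\\ \hline
\end{tabular}
\caption{The distortion of deterministic group-aware mechanisms. The earlier bounds $3$ and $5$ are from~\cite{AAJV}; the bound $5$ also applies to Avg-of-Max with equal group sizes. The bound $7$ is from~\cite{AKNPS25}, in a model where the alternatives representing the groups also supply rankings.}
\label{tab}
\end{table}

In Section~\ref{sec:moa} we consider Max-of-Avg. We prove a lower bound of $2+\sqrt3$, and complement it with an upper bound of $2+\sqrt5$ that is a short adaptation of a rule of Munagala and Wang~\cite{MW19}.

In Section~\ref{sec:aom} we consider Avg-of-Max. We prove a lower bound of $1+2\rho^*>3.706$, where $\rho^*$ is the real root of $\rho^3-\rho^2+\rho-2$. We then go below $2+\sqrt5$ with a new mechanism of distortion at most $\sqrt{17}$. For each ordered pair of alternatives, it needs only the number of groups that unanimously prefer the first to the second.

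Both lower bounds use groups of equal size, and sufficiently many alternatives and groups. They show that the guarantee of $3$ in~\cite{AAJV} does not extend to the general case. The remaining gaps are smaller than $0.51$ for Max-of-Avg and $0.42$ for Avg-of-Max.

\subsection{Related Work}

The two objectives originate in distributed voting, where each group first selects a representative and the winner is then determined from the representatives~\cite{AFV22}. On the line, the optimal distributed distortion is $2+\sqrt5$ for both~\cite{AFV22,V23}. In general metrics, Abam et al.~\cite{AKNPS25} proved a tight lower bound of $5$ for Max-of-Avg and an upper bound of $7$ for Avg-of-Max. These lower bounds depend on the two-step structure, whereas ours apply to mechanisms that see the whole profile. Abam et al.\ also gave randomized ordinal mechanisms of distortion $3$ for both objectives, so our lower bounds separate deterministic from randomized group-aware mechanisms. Group-fair objectives have also been studied for facility assignment~\cite{V26}.

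Our techniques are closest to work on weighted tournament rules for the total distance. The weighted uncovered set has distortion $2+\sqrt5$~\cite{MW19}. Charikar et al.~\cite{CRTW25} improved this to $3.9312$ with the unblanketed set, and Lin and Wang~\cite{LW26} improved it to $1+2\sqrt2$. From~\cite{CRTW25} we borrow the plan of certifying a comparison through a few auxiliary alternatives and excluding a cycle of uncertified comparisons. Their bounds do not transfer directly, because two comparisons cannot be chained when they come from different agents in a group. Their tournament lower bound also anticipates two ingredients of our constructions: a cycle with gradually changing weights, and distance vectors with three levels. Throughout, we use the biased metrics of~\cite{CR22,CRWW24}.

\section{Preliminaries}

There is a set $N$ of $n$ agents, partitioned into a set $G$ of $k$ nonempty groups, and a set $A$ of $m$ alternatives. The groups are {\em symmetric} if they have equal sizes. Agent $i$ has a strict ranking $\succ_i$ of $A$, and $a\succeq_i b$ means that $a\succ_i b$ or $a=b$. A metric $d$ on $N\cup A$, in which distinct points may be at distance zero, is {\em consistent} if $a\succ_i b$ implies $d(i,a)\le d(i,b)$. Max-of-Avg and Avg-of-Max aggregate a vector $f\in\mathbb R_{\ge0}^N$ by
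\[
F(f)=\max_{g\in G}\frac1{|g|}\sum_{i\in g}f_i
\qquad\text{and}\qquad
F(f)=\frac1k\sum_{g\in G}\max_{i\in g}f_i,
\]
respectively. Both functions are monotone, subadditive and positively homogeneous. The cost of an alternative $v$ is $\cost(v)=F\big((d(i,v))_{i\in N}\big)$.

A {\em group-aware ordinal mechanism} maps the groups and the rankings to a winner $w$. Its distortion is the supremum of $\cost(w)/\min_v\cost(v)$ over all inputs and consistent metrics, with $0/0=1$.

For $x\in[0,1]^A$, an agent $i$ and an alternative $v$, define
\[
r_i(x)=\max_{a\succeq_i b}\,(x_a-x_b)
\qquad\text{and}\qquad
y_i(x,v)=\min_{c:\,v\succeq_i c}x_c .
\]
Both lie in $[0,1]$. We write $r(x)$ and $y(x,v)$ for the corresponding vectors. The next two lemmas adapt the biased metrics of~\cite{CR22,CRWW24}, and hold for either objective.

\begin{lemma}\label{lem:lower}
Let $x\in[0,1]^A$ have $x_o=0$. Suppose that $F(r(x))\le D$ and $F(y(x,v))\ge\rho D$ for some $D>0$. Then some consistent metric has $\cost(o)>0$ and $\cost(v)\ge(1+2\rho)\cost(o)$.
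\end{lemma}

\begin{proof}
For $i\in g$, set $R_i=r_i(x)+D-\frac1{|g|}\sum_{j\in g}r_j(x)$ for Max-of-Avg, and $R_i=\max_{j\in g}r_j(x)+D-F(r(x))$ for Avg-of-Max. In both cases $R_i\ge r_i(x)$. Define $d(i,c)=R_i/2+y_i(x,c)$, which is nondecreasing down the ranking of $i$. Since $x_c-r_i(x)\le y_i(x,c)\le x_c$, all agents $i,j$ and alternatives $a,b$ satisfy
\[
d(i,b)+d(j,b)+d(j,a)\ge R_i/2+R_j+x_a-r_j(x)\ge R_i/2+x_a\ge d(i,a).
\]
Hence, in the complete bipartite graph on $N\cup A$ with these edge lengths, every edge is a shortest path. The shortest-path metric therefore extends $d$.

For Max-of-Avg, the numbers $R_i$ have average $D$ in every group. For Avg-of-Max, they are constant within groups and $F(R)=D$. In either case $\cost(c)=D/2+F(y(x,c))$ for all $c$. The claim follows since $y(x,o)=0$.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $v\ne o$ and $\rho\ge0$. Suppose that $F(y(x,v))\le\rho F(r(x))$ for every $x\in[0,1]^A$ with $x_v=1$ and $x_o=0$. Then $\cost(v)\le(1+2\rho)\cost(o)$ in every consistent metric.
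\end{lemma}

\begin{proof}
Let $\Delta=d(v,o)$. If $\Delta=0$, the two costs are equal. Otherwise, put $x_c=\min\{1,d(c,o)/\Delta\}$. If $a\succeq_i b$, then
\[
d(a,o)\le d(i,a)+d(i,o)\le d(i,b)+d(i,o)\le d(b,o)+2d(i,o),
\]
so $\Delta r_i(x)\le2d(i,o)$. If $v\succeq_i c$, then $d(i,v)\le d(i,c)\le d(i,o)+d(c,o)$. Since also $d(i,v)\le d(i,o)+\Delta$, we get $d(i,v)\le d(i,o)+\Delta y_i(x,v)$. Thus
\[
\cost(v)\le\cost(o)+\Delta F(y(x,v))\le\cost(o)+\rho\Delta F(r(x))\le(1+2\rho)\cost(o).\qedhere
\]
\end{proof}

In both lower bounds, the alternatives form a cycle that is divided into {\em blocks} of consecutive alternatives. We denote the successor of $v$ by $v^+$ and its predecessor by $v^-$. Each $v$ is given a set $H_v$ with $v\in H_v$ and $v^+\notin H_v$, and a level $z_v\in(0,1/2]$. If a mechanism chooses $v$, we apply Lemma~\ref{lem:lower} with $o=v^+$ and the vector
\[
x^v_c=\begin{cases}1&\text{if }c\in H_v,\\ 0&\text{if }c=v^+,\\ z_v&\text{otherwise.}\end{cases}
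\]
The following observations are immediate from the definitions.
\begin{itemize}
\item[(O1)] If $i$ ranks $v^+$ above all of $H_v$, then $r_i(x^v)\le1-z_v$. If $H_v$ occupies the last $|H_v|$ positions of her ranking, then $r_i(x^v)\le z_v$.
\item[(O2)] If $v^+\succ_i v$, then $y_i(x^v,v)\ge z_v$. If everything that $i$ ranks below $v$ is in $H_v$, then $y_i(x^v,v)=1$.
\end{itemize}

\section{Group-Aware Mechanisms for Max-of-Avg}\label{sec:moa}

We first prove the lower bound. Each alternative $v$ has its own group, in which many agents rank only members of $H_v$ below $v$. The fraction of such agents grows along each block until it reaches $1$.

\begin{theorem}\label{thm:moa-lower}
For Max-of-Avg and any $\varepsilon>0$, every deterministic group-aware ordinal mechanism has distortion at least $2+\sqrt3-\varepsilon$, even on instances with symmetric groups.
\end{theorem}

\begin{proof}
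Fix a rational $\rho$ with $4/3<\rho<(1+\sqrt3)/2$. It suffices to prove a lower bound of $1+2\rho$. Put
\[
q=\frac2\rho-1,\qquad \theta=1-\frac1\rho=\frac{1-q}2,\qquad \kappa=\theta^2-4\theta+1 .
\]
Since $\rho^2<2$, we have $q>\rho-1>1/3$ and $\theta<(2-\rho)/2$. Since $\theta<2-\sqrt3$, we have $\kappa>0$.

\medskip\noindent{\bf The parameters of a block.}
Start with $b_1=1-q$. Given $b_j\in[0,1-q]$, define
\[
(z_j,D_j)=\begin{cases}
\left(\frac12,\ \frac{2-b_j}{2\rho}\right)&\text{if }b_j>\theta\text{ or }b_j=0,\\[4pt]
\left(1-\frac1{\rho+b_j},\ \frac1{\rho+b_j}\right)&\text{if }0<b_j\le\theta.
\end{cases}
\]
As $1<\rho+b_j<2$, in both cases
\begin{equation}\label{eq:param}
0<z_j\le\tfrac12,\qquad D_j\ge1-z_j,\qquad 1-b_j(1-z_j)=\rho D_j .
\end{equation}
If $b_j=0$, stop. Otherwise, let $b'$ solve $1-q(1-z_j)-b'z_j=D_j$ and put $b_{j+1}=\max\{0,b'\}$, so that
\begin{equation}\label{eq:next}
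1-q(1-z_j)-b_{j+1}z_j\le D_j .
\end{equation}

We claim that $b'\le b_j-\kappa$. If $b_j>\theta$, then $b'=1-2q+b_j/\rho$, and so $b_j-b'=\theta b_j-4\theta+1\ge\kappa$. If $0<b_j\le\theta$, then $b'=1-q/(\rho-1+b_j)$, and so
\[
b_j-b'=\frac{q-(1-b_j)(\rho-1+b_j)}{\rho-1+b_j}.
\]
The denominator is in $(0,1)$. The function $(1-b)(\rho-1+b)$ increases for $b\le(2-\rho)/2$, and equals $2\theta-\theta^2$ at $b=\theta$. The numerator is therefore at least $q-2\theta+\theta^2=\kappa$, which proves the claim.

Consequently, the sequence decreases and ends with $b_L=0$ for some finite $L\ge2$. At this index, $z_L=1/2$ and $D_L=(1+q)/2$.

\medskip\noindent{\bf The instance.}
The cycle consists of three blocks of $L$ alternatives. If $v$ is the $j$-th alternative of its block, let $(b_v,z_v,D_v)=(b_j,z_j,D_j)$, and let $H_v$ consist of the first $j$ alternatives of that block.

For the first alternative $f$ of a block, let $\pi_f$ be the ranking that lists the cycle $f,f^+,\dots,f^-$ from {\em worst to best}. For every alternative $c$, it places $c^+$ above all of $H_c$, unless $c^+=f$.

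There is one group $g_v$ for each alternative $v$. Let $f$ be the first alternative in the block of $v$, and let $f',f''$ be the first alternatives of the other blocks. The group contains three types of agents.
\begin{itemize}
\item Type 1, a fraction $q$ of the group: the ranking is $\pi_f$.
\item Type 2, a fraction $1-q-b_v$: half start from $\pi_{f'}$ and half from $\pi_{f''}$, and then move $v$ to the last position.
\item Type 3, a fraction $b_v$: half have ranking $\pi_{f'}$ and half have ranking $\pi_{f''}$.
\end{itemize}
All fractions are nonnegative and rational, so they can be realized by groups of a common size.

\medskip\noindent{\bf The analysis.}
Suppose that the mechanism chooses $c$, and consider first the group $g_c$. By (O2), its agents of types 1 and 2 have $y_i(x^c,c)=1$. Agents of type 3 exist only if $c$ is not last in its block, and then they rank $c^+$ above $c$. By (O2) and \eqref{eq:param},
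\[
F(y(x^c,c))\ge1-b_c(1-z_c)=\rho D_c .
\]
Next, we show that the average of $r_i(x^c)$ over any group $g_v$ is at most $D_c$.
\begin{itemize}
\item {\em $c$ is last in its block.} If $v=c^+$, then $g_v$ has no agents of type 2. If $v\ne c^+$, moving $v$ to the last position puts nothing new above $c^+$. Hence $c^+$ is above all of $H_c$, except possibly for agents whose ranking is, or is derived from, $\pi_{c^+}$. Their fraction is $q$ or $(1-q)/2\le q$. By (O1), the average is at most $(1+q)/2=D_c$.
\item {\em $c$ is not last and $v\ne c^+$.} All agents of $g_v$ rank $c^+$ above all of $H_c$. The average is at most $1-z_c\le D_c$.
\item {\em $c$ is not last and $v=c^+$.} Agents of type 1 rank $H_c$ in the last positions, and agents of type 3 rank $c^+$ above all of $H_c$. By (O1) and \eqref{eq:next}, the average is at most
\[
qz_c+(1-q-b_v)+b_v(1-z_c)=1-q(1-z_c)-b_vz_c\le D_c .
\]
\end{itemize}
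Thus $F(r(x^c))\le D_c$, and Lemma~\ref{lem:lower} gives distortion at least $1+2\rho$.
\end{proof}

For the upper bound, we apply the weighted uncovered set of~\cite{MW19} to the smallest support that a comparison receives in any group. Let $\varphi=(1+\sqrt5)/2$ and $t=1/\varphi$, so that $t=\varphi(1-t)$. Let $B(v)$ be the set of alternatives $c$ such that, in every group, at least a fraction $1-t$ of the agents have $v\succeq_i c$. The polynomial-time mechanism {\sc Group-Uncovered} returns an alternative $w$ that maximizes $|B(w)|$.

\begin{theorem}\label{thm:moa-upper}
For Max-of-Avg and arbitrary groups, {\sc Group-Uncovered} has distortion at most $2+\sqrt5$.
\end{theorem}

\begin{proof}
Fix $o\ne w$. There are $p\in B(w)$ and a group $g$ in which at least a fraction $t$ of the agents have $p\succeq_i o$. Indeed, if $o\in B(w)$, take $p=o$. Otherwise $o\in B(o)\setminus B(w)$. As $|B(w)|\ge|B(o)|$, there is some $p\in B(w)\setminus B(o)$, and any such $p$ works.

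Let $x\in[0,1]^A$ have $x_w=1$ and $x_o=0$, and put $z=x_p$. An agent with $w\succeq_i p$ has $y_i(x,w)\le z$, so $F(y(x,w))\le z+t(1-z)$. By transitivity, every agent satisfies
\[
r_i(x)\ge(1-z)\,\mathbf 1[w\succeq_i p]+z\,\mathbf 1[p\succeq_i o].
\]
Averaging over $g$ gives $F(r(x))\ge(1-t)(1-z)+tz=\big(z+t(1-z)\big)/\varphi$. By Lemma~\ref{lem:upper}, the distortion is at most $1+2\varphi=2+\sqrt5$.
\end{proof}

\section{Group-Aware Mechanisms for Avg-of-Max}\label{sec:aom}

\subsection{The Lower Bound}

One dissatisfied group per alternative is no longer enough, since the objective averages over groups. We instead describe each group by a partial order, and include in it, for every alternative, an agent who ranks that alternative as low as the order allows. Let $\rho^*\approx1.3532$ be the unique real root of the increasing polynomial $\rho^3-\rho^2+\rho-2$.

\begin{theorem}\label{thm:aom-lower}
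For Avg-of-Max and any $\varepsilon>0$, every deterministic group-aware ordinal mechanism has distortion at least $1+2\rho^*-\varepsilon$, even on instances with symmetric groups.
\end{theorem}

\begin{proof}
Fix a rational $\rho$ with $4/3<\rho<\rho^*$, and put
\[
q=\frac2\rho-1,\qquad \psi(P)=\frac{1+\min\{1,P\}}\rho-1,\qquad \kappa=\frac{q+\rho}\rho-\rho=\frac{2-\rho+\rho^2-\rho^3}{\rho^2}>0 .
\]
We have $1/3<\rho-1<q<1/2$. Also, $\psi(P)\in[0,q]$ for $P\ge\rho-1$, and $\psi(P)=q$ for $P\ge1$.

\medskip\noindent{\bf The parameters of a block.}
Each alternative of a block is {\em long} or {\em short}, and has a {\em weight} in $[0,q]$. The first alternative is long and has weight $\psi(q)$. After a long alternative of weight $\sigma$, continue as follows.
\begin{itemize}
\item If $\sigma<\rho-1$, append a long alternative of weight $\psi(q+\sigma)$.
\item If $\rho-1\le\sigma<q$, append a short alternative of weight $\psi(\sigma)$, and then a long one of weight $\psi(q+\sigma+\psi(\sigma))$.
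\item If $\sigma=q$, end the block.
\end{itemize}
Unless the new long alternative has weight $q$, its weight exceeds $\sigma$ by
\[
\frac{1+q+\sigma}\rho-1-\sigma
\qquad\text{or}\qquad
\frac{q+\sigma+(1+\sigma)/\rho}\rho-1-\sigma
\]
in the first and second case, respectively. Both expressions equal $\kappa$ at $\sigma=\rho-1$. The first decreases in $\sigma$, and the second increases because $1/\rho+1/\rho^2>1$. The increment is thus at least $\kappa$, and the block is finite.

\medskip\noindent{\bf The instance.}
Let $k\ge4$ be a common denominator of all the weights, including $q$. The cycle consists of $k$ copies of the block, indexed modulo $k$. Let $\sigma_v$ be the weight of $v$, and set $z_v=1/2$. If $v$ is short, let $H_v=\{v\}$. If $v$ is long, let $H_v$ consist of $v$ and all earlier alternatives of its block.

Identify the $k$ groups with the multiples of $1/k$ on the circle $\mathbb R/\mathbb Z$. For block $j$, let $E_j=[jq,(j+1)q)$. To each alternative $v$ in this block we assign the interval
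\[
C_v=\begin{cases}
(j+1)q+[0,\sigma_v)&\text{if $v$ is long},\\
(j+1)q+\sigma_{v^-}+[0,\sigma_v)&\text{if $v$ is short}.
\end{cases}
\]
It contains exactly a fraction $\sigma_v$ of the groups. If $v$ is last in block $j$, then $C_v=E_{j+1}$.

For each group $g$, define a directed graph on $A$: whenever $g\notin C_v$, draw an edge from $v^+$ to every member of $H_v$. Edges within a block point to earlier alternatives. The only edges leaving block $j$ lead to block $j-1$, and they are absent if $g\in E_j$. Since $3q>1$, the intervals $E_{j-2},E_{j-1},E_j$ cover the circle. Hence the graph is acyclic. Moreover, let $B_g(v)$ be the set of alternatives reachable from $v$, including $v$. Apart from $v$, it contains only earlier alternatives of the same block and alternatives of the two preceding blocks. As $k\ge4$, it follows that $v^+\notin B_g(v)$.

Group $g$ has one agent $(g,v)$ for every $v\in A$, so the groups are symmetric. This agent ranks $A\setminus B_g(v)$ first and $B_g(v)$ last, each in a topological order. No edge leaves $B_g(v)$, so she ranks the tail of every edge above its head. Also, $v$ is her best alternative in $B_g(v)$.

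\medskip\noindent{\bf The analysis.}
Suppose that the mechanism chooses $v$, in block $j$. If $g\notin C_v$, then every agent in $g$ ranks $v^+$ above all of $H_v$. By (O1),
\[
F(r(x^v))\le(1+\sigma_v)/2 .
\]
By (O2), agent $i=(g,v)$ always has $y_i(x^v,v)\ge1/2$, and has $y_i(x^v,v)=1$ if $B_g(v)\subseteq H_v$. This inclusion holds in each of the following situations:
\begin{itemize}
\item $g\in C_{v^-}$, because then $B_g(v)=\{v\}$;
\item $v$ is long and $g\in E_j$, because then no edge leaves block $j$;
\item $v$ is long, $v^-$ is short and $g\in C_{(v^-)^-}$, because then $B_g(v)\subseteq\{v,v^-\}$.
\end{itemize}
The distinct intervals listed here for $v$ are placed end to end around the circle. Their total length is
\[
P=\begin{cases}
q&\text{if $v$ is first in its block},\\
\sigma_{v^-}&\text{if $v$ is short},\\
q+\sigma_{v^-}&\text{if $v$ is long and follows a long alternative of its block},\\
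q+\sigma_{(v^-)^-}+\sigma_{v^-}&\text{if $v$ is long and follows a short alternative}.
\end{cases}
\]
They therefore cover a fraction $\min\{1,P\}$ of the groups. In all four cases $\sigma_v=\psi(P)$, and so
\[
F(y(x^v,v))\ge\frac{1+\min\{1,P\}}2=\rho\cdot\frac{1+\sigma_v}2 .
\]
Lemma~\ref{lem:lower} gives distortion at least $1+2\rho$. Taking $\rho$ close to $\rho^*$ completes the proof.
\end{proof}

\subsection{A Mechanism with Distortion at Most $\sqrt{17}$}

Let $\all(a,b)$ be the fraction of groups in which every agent has $a\succeq_i b$, and let $\some(a,b)$ be the fraction in which at least one agent does. Both equal $1$ if $a=b$, and we always have
\begin{equation}\label{eq:complement}
\all(a,b)+\some(b,a)\ge1 .
\end{equation}
Put $\eta=(\sqrt{17}-3)/8\approx0.1404$ and $\rho=1+4\eta$. Then
\begin{equation}\label{eq:eta}
\tfrac18<\eta<\tfrac14,\qquad \rho\eta=\tfrac12-2\eta,\qquad 1+2\rho=\sqrt{17}.
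\end{equation}

We say that $v$ {\em reaches $p$ through $h$} if
\[
\all(v,p)\ge\tfrac12-2\eta,\qquad \all(v,h)\ge\tfrac12,\qquad \all(h,p)\ge\tfrac12-\eta .
\]
For $v\ne o$, we say that $v$ is {\em certified against $o$} if $v$ reaches some $p$ through some $h$ such that one of the following holds:
\begin{itemize}
\item[(A)] $\some(p,o)\ge\frac12+\eta$ and $\some(h,o)\ge\frac12$;
\item[(B)] $\some(p,o)\ge\frac12+2\eta$, and some alternative $\ell$ has $\some(v,\ell)\ge\frac12$ and $\all(\ell,p)\ge\frac12$.
\end{itemize}
The alternatives $p,h,\ell$ may coincide with each other, with $v$, or with $o$.

The mechanism {\sc Group-Certificate} returns an alternative that is certified against all others. It runs in polynomial time by enumerating the tuples $(v,o,p,h,\ell)$. We first show that it always has an alternative to return.

\begin{lemma}\label{lem:exists}
Some alternative is certified against every other alternative.
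\end{lemma}

\begin{proof}
Otherwise, there is a cycle $v_0,v_1,\dots,v_L=v_0$ on a set $Z$ of $L\ge2$ alternatives in which no $v_j$ is certified against $v_{j+1}$. For $v\in Z$, let $T(v)=\{c\in Z:\some(v,c)\ge1/2\}$. Choose $p\in Z$ minimizing $|T(p)|$, and rotate the indices so that $v_0=p$.

For every $v\in Z$, there is an alternative $\ell$ as required in (B). If $p\in T(v)$, take $\ell=p$. Otherwise $p\in T(p)\setminus T(v)$, so the choice of $p$ gives some $\ell\in T(v)\setminus T(p)$. Then $\some(v,\ell)\ge1/2$, and $\all(\ell,p)>1/2$ by \eqref{eq:complement}.

The alternative $v_0$ reaches $p$ through $p$. Let $j\le L-1$ be the largest index such that $v=v_j$ reaches $p$ through some $h$, and let $o=v_{j+1}$. Since (B) fails, $\some(p,o)<1/2+2\eta$. Hence $o\ne p$, and $\all(o,p)>1/2-2\eta$ by \eqref{eq:complement}.

By the maximality of $j$, the alternative $o$ reaches $p$ neither through $h$ nor through $o$. The first failure implies $\all(o,h)<1/2$, and the second implies $\all(o,p)<1/2-\eta$. By \eqref{eq:complement}, condition (A) holds. Thus $v$ is certified against $o$, a contradiction.
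\end{proof}

\begin{theorem}\label{thm:aom-upper}
For Avg-of-Max and arbitrary groups, {\sc Group-Certificate} has distortion at most $\sqrt{17}$.
\end{theorem}

\begin{proof}
Let $v$ be the winner, let $o\ne v$, and take $p,h$ (and $\ell$, under (B)) from the certificate of $v$ against $o$. Fix $x\in[0,1]^A$ with $x_v=1$ and $x_o=0$, and put
\[
z=x_p,\qquad \alpha=x_h,\qquad \mu=\min\{z,\alpha\},\qquad \delta=\max\{0,\mu+\alpha-1\}.
\]
Note that $0\le\delta\le\mu$. By Lemma~\ref{lem:upper} and \eqref{eq:eta}, it suffices to show that
\begin{equation}\label{eq:goal}
F(y(x,v))\le\rho\left(\tfrac12+\eta\delta\right)
\qquad\text{and}\qquad
F(r(x))\ge\tfrac12+\eta\delta .
\end{equation}

We prove inequalities for a single group $g$ and then average over the groups. Write $y=\max_{i\in g}y_i(x,v)$ and $r=\max_{i\in g}r_i(x)$. Let $U_{ab}$ be the indicator that every agent of $g$ has $a\succeq_i b$, and let $S_{ab}$ be the indicator that some agent of $g$ does. Their averages are $\all(a,b)$ and $\some(a,b)$.

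If $U_{vc}=1$, then $y\le x_c$. Checking the four values of $(U_{vh},U_{vp})$ gives
\[
y\le1-(1-\alpha)U_{vh}-(\alpha-\mu)U_{vp}.
\]
Averaging and using \eqref{eq:eta}, we obtain the first half of \eqref{eq:goal}:
\begin{align*}
F(y(x,v))&\le1-\tfrac12(1-\alpha)-\left(\tfrac12-2\eta\right)(\alpha-\mu)\\
&=\tfrac12+2\eta+\left(\tfrac12-2\eta\right)(\mu+\alpha-1)-\left(4\eta-\tfrac12\right)(1-\alpha)\\
&\le\tfrac12+2\eta+\left(\tfrac12-2\eta\right)\delta=\rho\left(\tfrac12+\eta\delta\right).
\end{align*}

For the second half, observe that $S_{ab}=1$ implies $r\ge x_a-x_b$. Also, by transitivity, each of $U_{ab}S_{bc}=1$ and $S_{ab}U_{bc}=1$ implies $S_{ac}=1$. In particular,
\begin{equation}\label{eq:chain}
r\ge zS_{po},\qquad\text{and}\qquad r\ge zS_{po}+x_c-z\quad\text{whenever }U_{cp}=1 .
\end{equation}
We distinguish three cases. In each, we bound $r$ from below by a combination of indicators with nonnegative coefficients.

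\medskip\noindent{\bf Case 1: (A) holds.} We claim that
\[
r\ge(1-\alpha)U_{vh}+(\alpha-\delta)S_{ho}+\delta S_{po}.
\]
If $S_{ho}=U_{vh}=1$, then $r=1$ and the right side is at most $1$. If $S_{ho}=1$ and $U_{vh}=0$, the right side is at most $\alpha\le r$. If $S_{ho}=0$, the claim follows from $r\ge\max\{(1-\alpha)U_{vh},\,zS_{po}\}$, because $\delta\le\mu\le z$ and $1-\alpha+\delta=\max\{1-\alpha,\mu\}$. Averaging gives
\[
F(r(x))\ge\tfrac12(1-\alpha)+\tfrac12(\alpha-\delta)+\left(\tfrac12+\eta\right)\delta=\tfrac12+\eta\delta .
\]

\medskip\noindent{\bf Case 2: (B) holds and $z\ge1/2$.} Let $e=\max\{0,\alpha-z\}\le1-z$. Then
\[
r\ge zS_{po}+eU_{hp}+(1-z-e)U_{vp}.
\]
If $U_{vp}=1$, this follows from \eqref{eq:chain} with $c=v$. If $U_{vp}=0$ and $eU_{hp}>0$, it follows with $c=h$. Otherwise, it is the first inequality of \eqref{eq:chain}. Averaging gives
\[
F(r(x))\ge\tfrac12+2\eta(2z-1)+\eta e\ge\tfrac12+\eta(2z-1+e)\ge\tfrac12+\eta\delta,
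\]
where we used $2z-1\ge0$, $\mu\le z$ and $\alpha\le z+e$.

\medskip\noindent{\bf Case 3: (B) holds and $z<1/2$.} Let $\beta$ be the point of $[z,1-z]$ closest to $x_\ell$. We claim that
\[
r\ge zS_{po}+\delta U_{hp}+(z-\delta)U_{vp}+W,
\qquad\text{where }W=(1-z-\beta)S_{v\ell}+(\beta-z)U_{\ell p}\le1-2z .
\]
If $U_{vp}=1$, the right side is at most $zS_{po}+1-z$, and \eqref{eq:chain} applies with $c=v$. If $U_{vp}=0$ and $\delta U_{hp}>0$, then $\alpha>1-\mu\ge1-z>z$, so $\delta=z+\alpha-1$. The right side is then at most $zS_{po}+\alpha-z$, and \eqref{eq:chain} applies with $c=h$.

Otherwise, the right side equals $zS_{po}+W$, and we consider the two terms of $W$.
\begin{itemize}
\item If both vanish, the claim is the first inequality of \eqref{eq:chain}.
\item If both are positive, then $S_{vp}=1$, so $r\ge1-z\ge zS_{po}+W$.
\item If only the first is positive, then $S_{v\ell}=1$ and $\beta<1-z$. Hence $x_\ell\le\beta$ and $r\ge1-\beta\ge zS_{po}+W$.
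\item If only the second is positive, then $U_{\ell p}=1$ and $\beta>z$. Hence $x_\ell\ge\beta$, and \eqref{eq:chain} applies with $c=\ell$.
\end{itemize}
This proves the claim. Averaging gives
\[
F(r(x))\ge z\left(\tfrac12+2\eta\right)+\delta\left(\tfrac12-\eta\right)+(z-\delta)\left(\tfrac12-2\eta\right)+\tfrac12(1-2z)=\tfrac12+\eta\delta .
\]
Thus \eqref{eq:goal} holds in every case.
\end{proof}

\section{Conclusion and Open Problems}

For deterministic ordinal mechanisms, knowing the groups reduces the distortion to at most $2+\sqrt5$ for Max-of-Avg and at most $\sqrt{17}$ for Avg-of-Max. For neither objective can it bring the distortion below $3.7$ when the numbers of alternatives and groups are unrestricted.

We have not closed either gap, and we do not claim that any of the four constants is tight. A concrete next step is to go below $2+\sqrt5$ for Max-of-Avg. The proof of Theorem~\ref{thm:aom-upper} adds several comparisons within one average over the groups, whereas under Max-of-Avg each comparison may be witnessed by a different group. It would also be interesting to determine whether the two objectives have the same optimal distortion, and what can be achieved with few groups or in Euclidean spaces.

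\begin{thebibliography}{99}

\bibitem{AKNPS25} M.~A. Abam, D.~Kareshki, M.~Nilipour, M.~H. Paydar and M.~Seddighin. Tight bounds on the distortion of randomized and deterministic distributed voting. arXiv:2509.17134, 2025.

\bibitem{AAJV} G.~Amanatidis, E.~Anshelevich, C.~Jerrett and A.~A. Voudouris. Metric distortion under group-fair objectives. arXiv:2404.14180, 2024. Journal version: {\em Autonomous Agents and Multi-Agent Systems} 40:14, 2026.

\bibitem{ABEPS18} E.~Anshelevich, O.~Bhardwaj, E.~Elkind, J.~Postl and P.~Skowron. Approximating optimal social choice under metric preferences. {\em Artificial Intelligence} 264, 2018.

\bibitem{AFV22} E.~Anshelevich, A.~Filos-Ratsikas and A.~A. Voudouris. The distortion of distributed metric social choice. {\em Artificial Intelligence} 308, 2022.

\bibitem{CR22} M.~Charikar and P.~Ramakrishnan. Metric distortion bounds for randomized social choice. In {\em SODA}, 2022.

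\bibitem{CRTW25} M.~Charikar, P.~Ramakrishnan, Z.~Tan and K.~Wang. Metric distortion for tournament voting and beyond. In {\em EC}, 2025. arXiv:2505.13630.

\bibitem{CRWW24} M.~Charikar, P.~Ramakrishnan, K.~Wang and H.~Wu. Breaking the metric voting distortion barrier. In {\em SODA}, 2024.

\bibitem{GHS20} V.~Gkatzelis, D.~Halpern and N.~Shah. Resolving the optimal metric distortion conjecture. In {\em FOCS}, 2020.

\bibitem{LW26} J.~Lin and C.~Wang. Improved metric distortion bounds for deterministic weighted-tournament voting rules. arXiv:2608.15247, 2026.

\bibitem{MW19} K.~Munagala and K.~Wang. Improved metric distortion for deterministic social choice rules. In {\em EC}, 2019.

\bibitem{PR06} A.~D. Procaccia and J.~S. Rosenschein. The distortion of cardinal preferences in voting. In {\em CIA}, 2006.

\bibitem{V23} A.~A. Voudouris. Tight distortion bounds for distributed single-winner metric voting on a line. arXiv:2301.01742, 2023.

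\bibitem{V26} A.~A. Voudouris. Group-fair metric distortion of facility assignment problems. arXiv:2608.16252, 2026.

\end{thebibliography}

\end{document}
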